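# A Note on the Number of Auxiliary Variables in Semidefinite Reformulations for Two Variants of the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider quadratic optimization in $\mathbb R^n$ over the intersection of the unit ball with either a second ball or a set $\{\mathbf x \mid \|\mathbf x\|\le \mathbf b^T\mathbf x-a\}$. Kelly, Ouyang and Yang gave semidefinite representations of the lifted convex hulls of these regions, and a later representation by Burer uses only $n+1$ variables besides $(\mathbf x,X)$. We prove that $n+1$ is the minimum, whatever the size of the matrix inequalities, for every $n\ge3$ and every instance in which the two boundaries meet transversally. Under the same assumptions, the auxiliary variables cannot all stand for $C^3$ functions of $\mathbf x$. In particular, no fixed order of the standard moment hierarchy is exact for all quadratic objectives, even when products of the constraints are included.

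**Keywords:** Convex hull, Semidefinite programming, Extended formulation, Trust-region subproblem

## 1 Introduction

The trust-region subproblem (TRS) asks for the minimum of a possibly nonconvex quadratic function over the unit ball. It has an exact semidefinite programming (SDP) reformulation in the variables $(\mathbf x,X)$, where $X$ stands for $\mathbf x\mathbf x^T$ [17]. The same variables suffice after one linear constraint is added [5, 19]. Eltved and Burer [7] drew attention to two further variants:

$$\min\{\,\mathbf x^TH\mathbf x+2\mathbf g^T\mathbf x \mid \|\mathbf x\|\le1,\ \|\mathbf x-\mathbf c\|\le a\,\},\tag{1}$$

where $a>0$, and

$$\min\{\,\mathbf x^TH\mathbf x+2\mathbf g^T\mathbf x \mid \|\mathbf x\|\le1,\ \|\mathbf x\|\le \mathbf b^T\mathbf x-a\,\}.\tag{2}$$

Kelly, Ouyang and Yang [12] obtained exact SDP reformulations of both. They cut the feasible region along a hyperplane and join the lifted convex hulls of the two pieces by a disjunction, which introduces $(n+1)(n+2)/2$ auxiliary variables. They also point out the difficulty of projecting these variables out. Burer [4] then gave exact reformulations with a single matrix of order $n+2$. One of its $n+2$ new entries is fixed by a complementarity equation, so $n+1$ auxiliary variables remain.

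We ask how far this reduction can go. Large matrix inequalities are allowed, such as the Kronecker product constraints of [1], which have order $(n+1)^2$ and use no auxiliary variables. As in [4, 12], the constraints must not depend on the objective.

Most lower bounds for semidefinite lifts concern the order of the matrices; see the survey [9]. They do not bound the number of auxiliary variables, since a polytope needs none. Conforti, Di Summa and Faenza [6] did count variables. They showed that Balas' formulation [2] for the union of two polytopes uses the optimal order of additional variables, in the worst case and among formulations of polynomial size. Without a size restriction, a non-exposed face shows that at least one auxiliary variable is needed [16], and Scheiderer's method [18] shows that for some sets no number is enough. We know of no earlier bound for (1) or (2) that grows with $n$.

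Our contribution is the following. Suppose that $n\ge3$ and that the two boundaries meet transversally (Assumption 1 below).

- Every semidefinite representation of the lifted convex hull has at least $n+1$ auxiliary variables. Burer's count is therefore optimal for each such instance.
- In no semidefinite representation can all the auxiliary variables stand for $C^3$ functions of $\mathbf x$. Smoothness fails near every point where the two boundaries meet.

The second result extends earlier observations on polynomial liftings. Kılınç-Karzan and Sun [13] note that the version of Burer's relaxation whose new coordinate stands for $\|\mathbf x\|^2$ is inexact for two balls, and they show that it is implied by the second order of the moment hierarchy [15]. For the hierarchy without products of constraints, Kriel and Schweighofer [14, Section 5.8] showed that their exactness results for linear objectives do not extend to quadratic ones. Our result covers every finite, objective-independent system of linearized polynomial matrix inequalities.

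Section 2 recalls the known representations and proves two lemmas. Section 3 contains the main theorem, Section 4 applies it to other relaxations and regions, and Section 5 concludes.

**Notation.** We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $A\succeq0$ for positive semidefiniteness, and $A\bullet B=\operatorname{tr}(AB)$. The spaces of polynomials on $\mathbb R^n$ of degree at most one and at most two are $\mathcal L$ and $\mathcal Q$. Members of $\mathcal Q$ are called quadratics. For nonconstant $p\in\mathcal L$, the hyperplane $\{p=0\}$ is denoted by $\Pi_p$. For a real number $t$, we put $t_\pm=\max\{\pm t,0\}$.

## 2 The lifted convex hull

The lifted convex hull of a compact set $\mathcal G\subseteq\mathbb R^n$ is

$$\mathcal C(\mathcal G):=\operatorname{conv}\{(\mathbf x,\mathbf x\mathbf x^T)\mid \mathbf x\in\mathcal G\}.$$

A *semidefinite representation with $k$ auxiliary variables* is an identity

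$$\mathcal C(\mathcal G)=\{(\mathbf x,X)\mid \exists\,\mathbf y\in\mathbb R^k \text{ such that } A(\mathbf x,X,\mathbf y)\succeq0\},\tag{3}$$

where $A$ is an affine map into symmetric matrices of arbitrary order. Finitely many linear, second-order cone and semidefinite constraints can be merged into this form without new variables. Since $\mathcal C(\mathcal G)$ is compact and convex, a relaxation is exact for all $(H,\mathbf g)$ if and only if its projection equals $\mathcal C(\mathcal G)$.

A *lifting map* on $\Omega\subseteq\mathcal G$ is a map $\gamma:\Omega\to\mathbb R^k$ with $A(\mathbf x,\mathbf x\mathbf x^T,\gamma(\mathbf x))\succeq0$ for all $\mathbf x\in\Omega$. Its components are the functions for which the auxiliary variables stand.

We treat the two problems together. Let $\mathcal F$ be the feasible region, and set

$$\begin{aligned}
t(\mathbf x)&=2\mathbf c^T\mathbf x-(1+\mathbf c^T\mathbf c-a^2), & m&=1 &&\text{for (1)},\\
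t(\mathbf x)&=2(\mathbf b^T\mathbf x-a-1), & m&=1+t/4 &&\text{for (2)}.
\end{aligned}$$

Let $q_1=1-\|\mathbf x\|^2$ and $q_2=q_1+tm$. Then $q_2$ equals $a^2-\|\mathbf x-\mathbf c\|^2$ for (1) and $(\mathbf b^T\mathbf x-a)^2-\|\mathbf x\|^2$ for (2). In both cases $\mathcal F=\{q_1\ge0,\ q_2\ge0,\ t\ge-2\}$, and

$$\|\mathbf x\|\le 1+t(\mathbf x)/2,\qquad m(\mathbf x)\ge1/2\qquad\forall\,\mathbf x\in\mathcal F.\tag{4}$$

A point of $\mathcal F$ with $\min\{q_1,q_2\}>0$ is an interior point.

**Assumption 1.** *The function $t$ is nonconstant and vanishes somewhere in the open unit ball.*

If the assumption fails, then $\mathcal F$ is empty or is a single piece of the partition in [12], and no auxiliary variables are needed [5, 11, 19]. We keep Assumption 1 for the rest of the note. Define the *disc* and the *ridge* by

$$D=\{\mathbf x\mid \|\mathbf x\|\le1,\ t(\mathbf x)=0\},\qquad R=\{\mathbf x\mid \|\mathbf x\|=1,\ t(\mathbf x)=0\}.$$

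The relative interior of $D$ lies in $\operatorname{int}\mathcal F$. The ridge is an $(n-2)$-dimensional sphere of some radius $\rho>0$. On $R$, the gradients $\nabla t$ and $\nabla q_i$ are linearly independent for each $i=1,2$.

To state the known representations, let $\mathbf t,\mathbf m\in\mathbb R^{n+1}$ and $Q_1,Q_2\in\mathcal S^{n+1}$ represent $t,m,q_1,q_2$ in the coordinates $(1,\mathbf x)$. Put

$$Y=\begin{pmatrix}1&\mathbf x^T\\ \mathbf x&X\end{pmatrix},\qquad K_1=\{(z_0,\mathbf z)\mid\|\mathbf z\|\le z_0\}.$$

Let $K_2$ be the cone $\{\|\mathbf z-z_0\mathbf c\|\le az_0\}$ for (1) and the cone $\{\|\mathbf z\|\le\mathbf b^T\mathbf z-az_0,\ z_0\ge0\}$ for (2).

**Proposition 1** ([12, Propositions 5 and 7]). *We have $(\mathbf x,X)\in\mathcal C(\mathcal F)$ if and only if $Y=Y_1+Y_2$ for some $Y_1,Y_2\succeq0$ with*

$$Q_1\bullet Y_1\ge0,\qquad Q_2\bullet Y_2\ge0,\qquad Y_1\mathbf t\in K_1,\qquad -Y_2\mathbf t\in K_2.$$

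The next representation is essentially Burer's, written in different coordinates. We derive it from Proposition 1 for completeness.

**Proposition 2** ([4, Theorems 1 and 2]). *We have $(\mathbf x,X)\in\mathcal C(\mathcal F)$ if and only if some $\mathbf u\in\mathbb R^{n+1}$ satisfies*

$$\begin{pmatrix}Y&\mathbf u\\ \mathbf u^T&\mathbf t^T\mathbf u\end{pmatrix}\succeq0,\qquad \mathbf u\in K_1,\qquad \mathbf u-Y\mathbf t\in K_2,\qquad \mathbf m^T\mathbf u\le Q_2\bullet Y.\tag{5}$$

*Proof.* For $\mathbf x\in\mathcal F$ and $X=\mathbf x\mathbf x^T$, the vector $\mathbf u=t(\mathbf x)_+\,(1,\mathbf x)$ satisfies (5), because $q_2-t_+m=\min\{q_1,q_2\}$. Necessity follows by convexity.

Conversely, suppose (5) holds. Put $\mathbf u_1=\mathbf u$, $\mathbf u_2=\mathbf u-Y\mathbf t$, $\tau_1=\mathbf t^T\mathbf u_1$ and $\tau_2=-\mathbf t^T\mathbf u_2$. Appending a linear combination of rows and columns to the matrix in (5) gives

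$$\begin{pmatrix}Y&\mathbf u_1&\mathbf u_2\\ \mathbf u_1^T&\tau_1&0\\ \mathbf u_2^T&0&\tau_2\end{pmatrix}\succeq0.$$

Let $W_i=\mathbf u_i\mathbf u_i^T/\tau_i$, with $W_i=0$ if $\tau_i=0$. Then $W:=Y-W_1-W_2\succeq0$. Moreover, $W_1\mathbf t=\mathbf u_1$, $W_2\mathbf t=-\mathbf u_2$, $W\mathbf t=\mathbf 0$, and $\alpha_i:=Q_i\bullet W_i\ge0$.

Since $(Q_2-Q_1)\bullet Z=\mathbf m^TZ\mathbf t$ for symmetric $Z$, we have $\omega:=Q_1\bullet W=Q_2\bullet W$, and the last constraint in (5) reads $\alpha_1+\alpha_2+\omega\ge0$. Choose $\theta\in[0,1]$ with $\alpha_1+\theta\omega\ge0$ and $\alpha_2+(1-\theta)\omega\ge0$. Proposition 1 applies to $Y_1=W_1+\theta W$ and $Y_2=W_2+(1-\theta)W$. □

We will test arbitrary representations on the following quadratics, which arise as combinations of the constraints in (5).

**Lemma 3.** *Let $\lambda_1,\lambda_2\in\mathcal L$ be nonnegative on $\mathcal F$, let $\nu,s\ge0$, and put $p=\nu m-\lambda_1-\lambda_2$. Then*

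$$f=(p+s|t|)^2+4s\big(t_+\lambda_1+t_-\lambda_2+\nu\min\{q_1,q_2\}\big)\tag{6}$$

*is nonnegative on $\mathcal F$ and agrees there with a single quadratic.*

*Proof.* Each term is nonnegative on $\mathcal F$. On the parts of $\mathcal F$ where $t\ge0$ and $t\le0$, the function equals

$$(p+st)^2+4s(t\lambda_1+\nu q_1)\qquad\text{and}\qquad(p-st)^2+4s(-t\lambda_2+\nu q_2),$$

respectively. These two quadratics differ by $4st(p+\lambda_1+\lambda_2-\nu m)=0$. □

We identify (6) with that quadratic. Only one property of semidefinite representations will be needed.

**Definition.** Let $\Omega\subseteq\mathcal F$ be nonempty and open in $\mathbb R^n$. A finite-dimensional space $\mathcal V\supseteq\mathcal Q$ of bounded functions on $\Omega$ is *admissible* if the following holds. Whenever quadratics $f_j$, nonnegative on $\mathcal F$, converge to $f$, there are a subsequence and functions $\varphi_j\in\mathcal V$ such that

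$$\varphi_j^2\le f f_j\ \text{ on }\Omega\qquad\text{and}\qquad\varphi_j\to f.\tag{7}$$

Thus $\varphi_j$ is a substitute within $\mathcal V$ for the geometric mean of $f$ and $f_j$. Admissibility is preserved by restriction to a nonempty open subset of $\Omega$.

**Lemma 4.** *Suppose that (3) holds for a compact set $\mathcal G\subseteq\mathcal F$, and let $\gamma$ be a lifting map on a nonempty open set $\Omega\subseteq\mathcal G$. Then the bounded functions in $\mathcal Q+\operatorname{span}\{\gamma_1,\dots,\gamma_k\}$ form an admissible space on $\Omega$.*

*Proof.* Let $S=\{\mathbf w=(\mathbf x,X,\mathbf y)\mid A(\mathbf w)\succeq0\}$, let $E$ be its affine hull, and let $\bar{\mathbf w}$ be a relative interior point of $S$. The kernel of $A(\bar{\mathbf w})$ lies in the kernel of $A(\mathbf w)$ for all $\mathbf w\in S$, hence for all $\mathbf w\in E$. Working on $E$, we remove this common kernel and append a diagonal entry $1$. Now $A(\bar{\mathbf w})\succ0$.

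The linearization $\hat f_j$ of $f_j$ is nonnegative on $S$. By SDP duality under Slater's condition, there is $Z_j\succeq0$ with $\hat f_j=Z_j\bullet A$ on $E$. Here the appended entry absorbs the optimal value. The numbers $Z_j\bullet A(\bar{\mathbf w})=\hat f_j(\bar{\mathbf w})$ are bounded, so $Z_j\to Z\succeq0$ along a subsequence.

Put $M(\mathbf x)=A(\mathbf x,\mathbf x\mathbf x^T,\gamma(\mathbf x))\succeq0$. Then $f_j=Z_j\bullet M$ and $f=Z\bullet M$ on $\Omega$. Define

$$\varphi_j(\mathbf x)=\operatorname{tr}\big(Z^{1/2}M(\mathbf x)Z_j^{1/2}\big).$$

This is a linear combination of the entries of $M$, and $\varphi_j\to f$. It is also the Frobenius product of $M^{1/2}Z^{1/2}$ and $M^{1/2}Z_j^{1/2}$, so $\varphi_j^2\le ff_j$ by the Cauchy–Schwarz inequality. In particular, $\varphi_j$ is bounded. □

**Remark.** The identity $f=Z\bullet M$ is the usual factorization associated with a lift [10]. The ideas of treating a lift as a finite-dimensional function space, and of passing to points where its functions are smooth, come from Scheiderer [18] and Fawzi [8]. Their obstruction is a polynomial that is not a sum of squares. Ours is (7), which stays within the span of the entries of $M$ and therefore keeps track of $k$.

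## 3 Limits on semidefinite reformulations

Throughout this section, $n\ge3$, $B$ is an open ball centered at a point $\mathbf v_0\in R$, and $\Omega$ is a dense subset of $\mathcal F\cap B$ that is open in $\mathbb R^n$. We use the two limits of (6). Letting $s\to\infty$ shows that an admissible space cannot consist of smooth functions. Letting $s\to0$ shows that a space with at most $n$ dimensions beyond $\mathcal Q$ would have to be smooth near some point of the ridge.

### 3.1 Smoothness along the ridge

**Proposition 5.** *Every admissible space $\mathcal V$ on $\Omega$ contains a function that is not the restriction of a $C^3$ function on $B$.*

*Proof.* Suppose otherwise. By extending a basis, we regard $\mathcal V$ as a space of $C^3$ functions on $B$ that contains $\mathcal Q$. The inequality in (7) then holds on $\mathcal F\cap B$ by continuity.

Let $\mathbf v(\theta)$ be a great circle of $R$, parametrized by angle, with $\mathbf v(0)=\mathbf v_0$. Choose $\theta_0\in(0,\pi/2)$ such that $\mathbf v(\theta)\in B$ for $|\theta|\le\theta_0$. Fix $\mathbf d$ with $\nabla t^T\mathbf d=1$. The functions

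$$\theta\mapsto\nabla\varphi(\mathbf v(\theta))^T\mathbf d,\qquad\varphi\in\mathcal V,$$

form a finite-dimensional subspace $\mathcal X$ of $C^2[-\theta_0,\theta_0]$.

Fix $\delta\in(0,\theta_0)$. Put $\mathbf v^\pm=\mathbf v(\pm\delta)$ and

$$\lambda_1=2-2\mathbf x^T\mathbf v^+,\qquad \lambda_2=2+t-2\mathbf x^T\mathbf v^-,\qquad \nu=4\rho^2\big(1-\cos\delta\cos(\delta/2)\big).$$

The functions $\lambda_1,\lambda_2$ are nonnegative on $\mathcal F$, by $\|\mathbf x\|\le1$ and (4). They are the first-order Taylor polynomials of $q_1$ at $\mathbf v^+$ and of $q_2$ at $\mathbf v^-$. On $R$ they equal $\|\mathbf x-\mathbf v^+\|^2$ and $\|\mathbf x-\mathbf v^-\|^2$, and $m=1$ there. Hence $p=\nu m-\lambda_1-\lambda_2$ satisfies

$$\bar p(\theta):=p(\mathbf v(\theta))=4\rho^2\cos\delta\,\big(\cos\theta-\cos(\delta/2)\big).$$

Let $\sigma=-\bar p(\delta)=-\bar p(-\delta)>0$. We claim that some $r\in\mathcal X$ satisfies

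$$|r|\le|\bar p|,\qquad r(\delta)=-\sigma,\qquad r(-\delta)=\sigma.\tag{8}$$

By Lemma 3 with $s=1/\epsilon$, the quadratics

$$f_\epsilon=(\epsilon p+|t|)^2+4\epsilon\big(t_+\lambda_1+t_-\lambda_2+\nu\min\{q_1,q_2\}\big)$$

are nonnegative on $\mathcal F$, and they tend to $t^2$ as $\epsilon\downarrow0$. Along a sequence $\epsilon\downarrow0$, we obtain $\varphi_\epsilon\in\mathcal V$ with $|\varphi_\epsilon|\le|t|\sqrt{f_\epsilon}$ and $\varphi_\epsilon\to t^2$.

At relative interior points of $D$ in $B$, it follows that $\varphi_\epsilon=0$ and that $\nabla\varphi_\epsilon$ is a multiple of $\nabla t$, with a factor of absolute value at most $\sqrt{f_\epsilon}$. By continuity the same holds on $R\cap B$, where $f_\epsilon=\epsilon^2p^2$. Thus

$$\nabla\varphi_\epsilon(\mathbf v(\theta))=r_\epsilon(\theta)\nabla t,\qquad r_\epsilon\in\mathcal X,\qquad |r_\epsilon|\le\epsilon|\bar p|.$$

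Along a subsequence, $r_\epsilon/\epsilon$ converges to some $r\in\mathcal X$ with $|r|\le|\bar p|$.

By the implicit function theorem, there are points $\mathbf x^\pm_\epsilon=\mathbf v^\pm+O(\epsilon)$ with

$$t(\mathbf x_\epsilon^\pm)=\pm\epsilon\sigma,\qquad q_1(\mathbf x^+_\epsilon)=0,\qquad q_2(\mathbf x_\epsilon^-)=0.$$

Since $q_2-q_1=tm$, for small $\epsilon$ these points lie in $\mathcal F\cap B$ and satisfy $\min\{q_1,q_2\}=0$. At both points, $\epsilon p+|t|=O(\epsilon^2)$. The Taylor property of $\lambda_1,\lambda_2$ gives $\lambda_1(\mathbf x^+_\epsilon)=O(\epsilon^2)$ and $\lambda_2(\mathbf x_\epsilon^-)=O(\epsilon^2)$. Therefore $f_\epsilon(\mathbf x_\epsilon^\pm)=O(\epsilon^4)$, and so $\varphi_\epsilon(\mathbf x_\epsilon^\pm)=O(\epsilon^3)$.

On the other hand, $\mathcal V$ is finite-dimensional, so the second derivatives of $\varphi_\epsilon-t^2$ tend to zero uniformly near $\mathbf v^\pm$. Expanding this difference at $\mathbf v^\pm$ gives

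$$\varphi_\epsilon(\mathbf x_\epsilon^\pm)=\epsilon^2\sigma^2\pm\epsilon\sigma\, r_\epsilon(\pm\delta)+o(\epsilon^2).$$

Dividing by $\epsilon^2\sigma$ and passing to the limit proves (8).

Write $r^{(\delta)}$ for the function in (8). It vanishes at $\pm\delta/2$, because $\bar p$ does. Its second divided differences at the nodes $(-\delta,-\delta/2,\delta/2)$ and $(-\delta/2,\delta/2,\delta)$ are therefore $4\sigma/(3\delta^2)$ and $-4\sigma/(3\delta^2)$. Hence its second derivative takes both values $\pm8\sigma/(3\delta^2)$ on $[-\delta,\delta]$. These values tend to $\pm4\rho^2$ as $\delta\downarrow0$.

However, $|r^{(\delta)}|\le4\rho^2$ on $[-\theta_0,\theta_0]$, so the functions $r^{(\delta)}$ form a bounded subset of the finite-dimensional space $\mathcal X$. Their second derivatives are then equicontinuous, a contradiction. □

### 3.2 The number of auxiliary variables

Let $\mathcal P$ be the set of $p\in\mathcal L$ that take both signs on $D$ and have no zero in $\mathcal F\setminus B$. This set is open. It contains $1-\eta-\mathbf x^T\mathbf v_0$ for small $\eta>0$, since the zeros of that function in the unit ball satisfy $\|\mathbf x-\mathbf v_0\|^2\le2\eta$.

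The functions $\lambda\in\mathcal L$ with $0\le\lambda\le m$ on $\mathcal F$ have a common Lipschitz constant $\kappa>0$, because $\mathcal F$ has interior points. We call $B$ *small* if its diameter is less than $1/(2\kappa)$.

**Lemma 6.** *Let $B$ be small and $p\in\mathcal P$. Then there are quadratics $f_j\to p^2$, nonnegative on $\mathcal F$, such that for each $j$ the zeros of $f_j$ in $\mathcal F$ are not contained in a hyperplane.*

*Proof.* The hyperplane $\Pi_p$ differs from $\Pi_t$ and meets the relative interior of $D$. So it meets $\operatorname{int}\mathcal F$, and $t$ takes both signs on $\mathcal F\cap\Pi_p$. Let $\tau^\pm>0$ be the maximum of $\pm t/m$ on $\mathcal F\cap\Pi_p$, attained at $\mathbf x^\pm\in B$. The affine functions

$$\frac{\tau^+m-t}{\tau^++\tau^-}\qquad\text{and}\qquad\frac{\tau^-m+t}{\tau^++\tau^-}$$

are nonnegative on $\mathcal F\cap\Pi_p$. By Lagrange duality, adding suitable multiples of $p$ turns them into functions $\lambda_1$ and $\lambda_2$ that are nonnegative on $\mathcal F$. We have

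$$\lambda_1(\mathbf x^+)=\lambda_2(\mathbf x^-)=0,\qquad m-\lambda_1-\lambda_2=\zeta p\quad\text{for some }\zeta\in\mathbb R.$$

In particular, $\lambda_1(\mathbf x^-)=m(\mathbf x^-)\ge1/2$ and $\lambda_2(\mathbf x^+)=m(\mathbf x^+)\ge1/2$. Neither $\lambda_i$ is identically zero, so $\mathbf x^\pm$ are boundary points of $\mathcal F$ and $\min\{q_1,q_2\}$ vanishes at them.

If $\zeta=0$, then $0\le\lambda_1\le m$ on $\mathcal F$, which gives $1/2\le\kappa\|\mathbf x^+-\mathbf x^-\|$. This is impossible because $B$ is small. Hence $\zeta\ne0$.

For $s>0$, apply Lemma 3 with $\nu=1$ to $(1+s\tau^-)\lambda_1$ and $(1+s\tau^+)\lambda_2$. Call the resulting quadratic $f_s$, and put

$$p_s=m-(1+s\tau^-)\lambda_1-(1+s\tau^+)\lambda_2.$$

As $s\downarrow0$, we have $p_s\to\zeta p$ and $f_s/\zeta^2\to p^2$. Furthermore,

$$p_s(\mathbf x^\pm)=-s\tau^\pm m(\mathbf x^\pm)=-s|t(\mathbf x^\pm)|.$$

By (6), $f_s$ vanishes at $\mathbf x^+$, at $\mathbf x^-$, and on $R\cap\Pi_{p_s}$.

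For small $s$, the function $p_s$ takes both signs on $D$. Since $n\ge3$, the affine hull of $R\cap\Pi_{p_s}$ is then $\Pi_t\cap\Pi_{p_s}$. An affine function vanishing on this set has the form $\alpha p_s+\beta t$. If it also vanishes at $\mathbf x^+$ and $\mathbf x^-$, then $\beta-s\alpha=\beta+s\alpha=0$, so it is zero. □

**Proposition 7.** *Let $B$ be small, and let $\mathcal V$ be an admissible space of real analytic functions on $\Omega$. Then $\dim(\mathcal V/\mathcal Q)\ge n+1$.*

The set $\Omega$ need not be connected, so piecewise analytic functions such as $t_+$ are covered.

*Proof.* The functions $p\in\mathcal P$ with $\Pi_p\cap\Omega\neq\varnothing$ form a nonempty open set. For such $p$, let

$$\mathcal N_p=\{\varphi\in\mathcal V\mid\varphi=0\text{ on }\Pi_p\cap\Omega\},\qquad\mathcal U_p=\mathcal Q+\mathcal N_p.$$

Thus $\mathcal U_p$ consists of the members of $\mathcal V$ that agree with a quadratic on $\Pi_p\cap\Omega$.

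Choose $p_0$ minimizing $\dim\mathcal N_p$. Choose points of $\Pi_{p_0}\cap\Omega$ whose evaluation functionals on $\mathcal V$ are linearly independent and have common kernel $\mathcal N_{p_0}$. For $p$ near $p_0$, project these points orthogonally onto $\Pi_p$. The evaluations stay independent, and by minimality their common kernel is $\mathcal N_p$.

Hence $\mathcal N_p$ has a basis depending smoothly on $p$ in an open ball $\mathcal O\subseteq\mathcal P$. Since $\mathcal Q\cap\mathcal N_p=p\mathcal L$ has constant dimension, $\mathcal U_p$ also has constant dimension and varies smoothly on $\mathcal O$.

*Step 1: $\mathcal U_p$ is not constant on $\mathcal O$.*

Suppose it is. Fix $p\in\mathcal O$, a point $\mathbf x_0\in\Pi_p\cap\Omega$, and an open ball $B_0\subseteq\Omega$ centered at $\mathbf x_0$. Choose $\eta_0>0$ such that $p-\eta\in\mathcal O$ and $\Pi_{p-\eta}$ meets $B_0$ whenever $|\eta|<\eta_0$. By the definition of $\mathcal P$, the set $\Sigma=\{\mathbf x\in\mathcal F\mid|p(\mathbf x)|<\eta_0\}$ lies in $B$.

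Let $\varphi\in\mathcal N_p$. By our supposition, $\varphi$ is quadratic on $\Pi_{p'}\cap\Omega$ for every $p'\in\mathcal O$. It is therefore quadratic along the lines through $\mathbf x_0$ in an open set of directions. So its Taylor terms of degree at least three at $\mathbf x_0$ vanish, and $\varphi$ is a quadratic on $B_0$. That quadratic vanishes on $\Pi_p$, so it equals $p\ell$ for some $\ell\in\mathcal L$. Comparing quadratics on each hyperplane $\Pi_{p-\eta}$ shows that $\varphi=p\ell$ on all of $\Sigma\cap\Omega$.

Now take $f_j\to p^2$ from Lemma 6 and $\varphi_j$ from (7). Then $\varphi_j\in\mathcal N_p$, so $\varphi_j=p\ell_j$ on $\Sigma\cap\Omega$, with $\ell_j\to p$. By (7) and density, $\ell_j^2\le f_j$ on $\Sigma$. For large $j$, the function $\ell_j$ is nonconstant and $f_j>0$ on $\mathcal F\setminus\Sigma$. All zeros of $f_j$ in $\mathcal F$ then lie in $\Pi_{\ell_j}$, contrary to Lemma 6.

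This proves Step 1. As the dimension of $\mathcal U_p$ is constant, it also gives

$$\dim(\mathcal U_p/\mathcal Q)\ge1\qquad\forall\,p\in\mathcal O.\tag{9}$$

*Step 2: $\dim(\mathcal V/\mathcal U_p)\ge n-1$.*

For a smooth family $\varphi_p\in\mathcal N_p$ and $\ell\in\mathcal L$, let $\partial_\ell\varphi_p\in\mathcal V$ be the derivative of $\varphi_{p+\epsilon\ell}$ at $\epsilon=0$. If all such derivatives lay in $\mathcal U_p$, the orthogonal projector onto $\mathcal U_p$, for any fixed inner product on $\mathcal V$, would have derivative zero. This would contradict Step 1. So there are a family $\varphi_p$ and an $\ell_0\in\mathcal L$ with $\partial_{\ell_0}\varphi_p\notin\mathcal U_p$ for some $p$. After replacing $\mathcal O$ by a smaller ball, this holds for all $p\in\mathcal O$.

Fix $p\in\mathcal O$, and let $r=\partial_1\varphi_p$ be the derivative in the direction of the constant function $1$. Let $\mathbf x\in\Pi_p\cap\Omega$ and $\ell\in\mathcal L$, and put $\ell'=\ell-\ell(\mathbf x)$. The point $\mathbf x$ lies on every hyperplane $\Pi_{p+\epsilon\ell'}$, so $\partial_{\ell'}\varphi_p(\mathbf x)=0$. By linearity,

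$$\partial_\ell\varphi_p=r\ell\quad\text{on }\Pi_p\cap\Omega\qquad\forall\,\ell\in\mathcal L.\tag{10}$$

Taking $\ell=\ell_0$ shows that $r$ does not agree with an affine function on $\Pi_p\cap\Omega$.

By (10), the rule $\ell\mapsto\partial_\ell\varphi_p+\mathcal U_p$ defines a linear map $T_p$ from the $n$-dimensional space of affine functions on $\Pi_p$ to $\mathcal V/\mathcal U_p$. Its kernel consists of the $\ell$ for which $r\ell$ is quadratic on $\Pi_p\cap\Omega$.

Suppose the kernel contains independent functions $\ell_1,\ell_2$, with $r\ell_i=h_i$ for quadratics $h_i$. Then $\ell_2h_1=\ell_1h_2$ as polynomials on $\Pi_p$. After homogenization, unique factorization gives $h_1=\ell_1\ell_3$ with $\ell_3$ affine. By continuity $r=\ell_3$ on $\Pi_p\cap\Omega$, which is impossible. Hence $\dim\ker T_p\le1$, and Step 2 follows.

We also record that a nonzero $\ell\in\ker T_p$ has no zero in $\Pi_p\cap\Omega$. Otherwise the quadratic $r\ell$ would vanish on a relatively open part of $\Pi_p\cap\{\ell=0\}$. It would then be divisible by $\ell$, and again $r$ would be affine.

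*Step 3: $\dim(\mathcal V/\mathcal Q)\neq n$.*

By (9) and Step 2, this is the only case left to exclude. Suppose that $\dim(\mathcal V/\mathcal Q)=n$. Then for every $p\in\mathcal O$ the map $T_p$ is onto, and its kernel is spanned by some $\ell_p\ne0$. On $\Pi_p\cap\Omega$, each $\varphi\in\mathcal V$ is a quadratic plus an affine multiple of $r$. Consequently,

$$\ell_p\varphi\ \text{ agrees on }\Pi_p\cap\Omega\text{ with a polynomial of degree at most three.}\tag{11}$$

We show that (11) forces $\varphi$ to be rational near a point of the ridge. Fix $p\in\mathcal O$, $\mathbf x_0\in\Pi_p\cap\Omega$ and $\mathbf v\in\Pi_p\cap R$. Then $\mathbf v\in B$ and $\mathbf v\neq\mathbf x_0$. There is an open ball $B'\subseteq B$ centered at $\mathbf v$ such that every line joining $\mathbf x_0$ to a point of $B'$ lies in $\Pi_{p'}$ for some $p'\in\mathcal O$.

Let $\varphi\in\mathcal V$, and write its Taylor series as $\varphi(\mathbf x_0+\mathbf d)=\sum_jh_j(\mathbf d)$, with $h_j$ homogeneous of degree $j$. For each $\mathbf d\in B'-\mathbf x_0$, statement (11) gives a number $\mu(\mathbf d)$ and a polynomial $\chi_{\mathbf d}$ of degree at most three such that

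$$\varphi(\mathbf x_0+\tau\mathbf d)=\frac{\chi_{\mathbf d}(\tau)}{1-\mu(\mathbf d)\tau}\qquad\text{whenever }\mathbf x_0+\tau\mathbf d\in\Omega.\tag{12}$$

The denominator is nonzero at these points, by the last paragraph of Step 2. Comparing coefficients gives $h_{j+1}(\mathbf d)=\mu(\mathbf d)h_j(\mathbf d)$ for $j\ge3$.

If $h_3$ is the zero polynomial, so are all later $h_j$, and we put $\bar\mu=0$. Otherwise, the identities

$$h_3^{\,i}\,h_{i+4}=h_4^{\,i+1},\qquad i\ge1,$$

hold on an open set and hence identically. Comparing the multiplicities of the irreducible factors of $h_3$ as $i\to\infty$ shows that $h_3$ divides $h_4$. In this case we put $\bar\mu=h_4/h_3$.

In both cases $\bar\mu$ is a linear form, and $h_{j+1}=\bar\mu h_j$ for $j\ge3$. With $\ell(\mathbf x)=1-\bar\mu(\mathbf x-\mathbf x_0)$, the product $\ell\varphi$ therefore equals a polynomial $\psi$ near $\mathbf x_0$. On each line in (12), the difference $\ell\varphi-\psi$ is a single rational function of $\tau$ that vanishes near $\tau=0$. Hence

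$$\ell\varphi=\psi\quad\text{on }\Omega\cap B'.$$

If $\ell$ is a multiple of $t$, then the boundedness of $\varphi$ and the density of $\Omega$ force $\psi=0$ on $D\cap B'$. So $t$ divides $\psi$, the function $\varphi$ is a polynomial on $\Omega\cap B'$, and we may replace $\ell$ by $1$. If $\ell$ is not a multiple of $t$, its zeros form a nowhere dense subset of $R$.

Apply this to a basis of $\mathcal V$. There is an open ball $B''\subseteq B'$, centered at a point of $R$, on which none of the finitely many denominators vanishes. Every member of $\mathcal V$ then agrees on $\Omega\cap B''$ with a $C^\infty$ function on $B''$. This contradicts Proposition 5. □

We can now prove the main result. Since the arguments above are local, it also holds for subsets of $\mathcal F$ that agree with $\mathcal F$ near one point of the ridge.

**Theorem 8.** *Let $n\ge3$, and let $\mathcal F$ be the feasible region of (1) or (2) under Assumption 1. Let $\mathcal G\subseteq\mathcal F$ be a compact set containing $\mathcal F\cap B$ for some open ball $B$ centered at a point of $R$. Then in every semidefinite representation of $\mathcal C(\mathcal G)$:*

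*(i) there are at least $n+1$ auxiliary variables;*

*(ii) no lifting map on $\mathcal F\cap B$ is the restriction of a $C^3$ map on $B$.*

*In particular, the least number of auxiliary variables in a semidefinite representation of $\mathcal C(\mathcal F)$ is exactly $n+1$.*

*Proof.* For (i), we may shrink $B$ so that it is small. The set

$$\{(\mathbf x,\mathbf y)\mid\mathbf x\in\mathcal F\cap B,\ A(\mathbf x,\mathbf x\mathbf x^T,\mathbf y)\succeq0\}$$

is semialgebraic and projects onto $\mathcal F\cap B$. We use two standard consequences of cell decomposition [3]: a semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is real analytic on a dense open subset. They give a lifting map that is real analytic on an open set $\Omega$ dense in $\mathcal F\cap B$.

The admissible space $\mathcal V$ of Lemma 4 satisfies $\dim(\mathcal V/\mathcal Q)\le k$. Proposition 7 now gives $k\ge n+1$.

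Part (ii) follows from Lemma 4 and Proposition 5 with $\Omega=(\operatorname{int}\mathcal F)\cap B$. The last statement follows from (i) and Proposition 2. □

## 4 Other relaxations and feasible regions

Many SDP relaxations start from finitely many symmetric polynomial matrices that are positive semidefinite on $\mathcal F$. One then replaces $\mathbf x\mathbf x^T$ by $X$ and each monomial of higher degree by a new variable. We call the result a *polynomial relaxation* when the matrices do not depend on the objective. Examples are the moment relaxation [15] of any fixed order, with or without products of constraints, and its combinations with Kronecker product constraints [1] and finitely many cuts from [7].

**Corollary 9.** *Let $n\ge3$ and let Assumption 1 hold. For every polynomial relaxation of (1) or (2), there is an objective $(H,\mathbf g)$ for which the relaxation has a positive gap.*

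*Proof.* The projection of the relaxation contains $\mathcal C(\mathcal F)$, and the monomials form a smooth lifting map. By Theorem 8(ii), the containment is strict. A hyperplane strictly separating a point of the projection from $\mathcal C(\mathcal F)$ gives the objective. □

By contrast, the exact representation (5) has the lifting map $t_+\cdot(1,\mathbf x)$. This map has a kink along the hyperplane used for the partition in [12].

**Corollary 10.** *Let $n\ge3$. Every semidefinite representation of $\mathcal C(\mathcal G)$, if one exists, has at least $n+1$ auxiliary variables in each of the following cases:*

*(a) $\mathcal G$ is an intersection of finitely many balls, and at some point of $\mathcal G$ exactly two constraints are active, with linearly independent gradients;*

*(b) $\mathcal G=\{\mathbf x\in\mathcal F\mid\|\mathbf x\|\ge r_0\}$, where $r_0<1$ and Assumption 1 holds.*

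*Proof.* In (a), translate and scale so that one of the two active balls is the unit ball. This acts on $(\mathbf x,X)$ by an invertible affine map. The two active balls then define a region $\mathcal F$ satisfying Assumption 1, and the given point lies on its ridge. In both cases $\mathcal G\subseteq\mathcal F$ agrees with $\mathcal F$ near a point of $R$, so Theorem 8(i) applies. □

## 5 Conclusion

For $n\ge3$ and transversal boundaries, the lifted convex hulls of both TRS variants require exactly $n+1$ auxiliary variables, and these variables cannot all stand for $C^3$ functions near any point of the ridge. Both facts follow from one property of semidefinite representations, Lemma 4, which does not involve the order of the matrices.

Our lower bound does not cover $n=2$. There the ridge consists of two points, and we do not know whether the three variables of Proposition 2 are needed. For intersections of more than two balls that admit a semidefinite representation, we also do not know whether the minimum must grow with the number of balls.

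## References

[1] Kurt M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM Journal on Optimization*, 27(1):368–378, 2017.

[2] Egon Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] Samuel Burer. A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. arXiv:2303.01624, revised October 2023.

[5] Samuel Burer and Kurt M. Anstreicher. Second-order-cone constraints for extended trust-region subproblems. *SIAM Journal on Optimization*, 23(1):432–451, 2013.

[6] Michele Conforti, Marco Di Summa, and Yuri Faenza. Balas formulation for the union of polytopes is optimal. *Mathematical Programming*, 180:311–326, 2020.

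[7] Anders Eltved and Samuel Burer. Strengthened SDP relaxation for an extended trust region subproblem with an application to optimal power flow. *Mathematical Programming*, 197:281–306, 2023.

[8] Hamza Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Communications in Mathematical Physics*, 386:1319–1335, 2021.

[9] Hamza Fawzi, João Gouveia, Pablo A. Parrilo, James Saunderson, and Rekha R. Thomas. Lifting for simplicity: Concise descriptions of convex sets. *SIAM Review*, 64(4):866–918, 2022.

[10] João Gouveia, Pablo A. Parrilo, and Rekha R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[11] Qingwei Jin, Ye Tian, Zhibin Deng, Shu-Cherng Fang, and Wenxun Xing. Exact computable representation of some second-order cone constrained quadratic programming problems. *Journal of the Operations Research Society of China*, 1(1):107–134, 2013.

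[12] Sarah Kelly, Yuyuan Ouyang, and Boshi Yang. Semidefinite representable reformulations for two variants of the trust-region subproblem. *Operations Research Letters*, 51(6):695–701, 2023.

[13] Fatma Kılınç-Karzan and Shengding Sun. On the strength of Burer's lifted convex relaxation to quadratic programming with ball constraints. arXiv:2407.14992, 2024.

[14] Tom-Lukas Kriel and Markus Schweighofer. On the exactness of Lasserre relaxations and pure states over real closed fields. arXiv:1710.07521, 2017.

[15] Jean B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[16] Motakuri Ramana and Alan J. Goldman. Some geometric results in semidefinite programming. *Journal of Global Optimization*, 7:33–50, 1995.

[17] Franz Rendl and Henry Wolkowicz. A semidefinite framework for trust region subproblems with applications to large scale minimization. *Mathematical Programming*, 77(1):273–299, 1997.

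[18] Claus Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2(1):26–44, 2018.

[19] Jos F. Sturm and Shuzhong Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28(2):246–267, 2003.
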